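# The Price of Factor Adjustment: Sharp Variable Selection Thresholds for Smoothed Quantile Regression with Gaussian Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Factor-augmented selection methods, such as Farvsqr for quantile regression, treat the coefficient of the latent factors as a free parameter, although the model ties it to the regression coefficients. This paper determines what that step costs. We consider $p$ covariates driven by $k$ low-leverage factors of strengths $\nu_1\ge\dots\ge\nu_k$, with independent Gaussian loadings and Gaussian idiosyncratic components of variance $\sigma^2$. The errors are i.i.d., with a smooth and possibly heavy-tailed density of Fisher information $\mathcal I$. The number $s$ of nonzero coefficients is known, and each has size at least $b$. Put $t=ns\mathcal Ib^2$. When $\log s=o(\log p)$ and the sample size $n$ meets a growth condition, exact selection passes from impossible to possible as $\sigma^2t+\sum_{i>s}\log(1+\nu_it)$ crosses $2s\log p$. Best-subset smoothed quantile regression succeeds above this level, with its asymptotic variance in place of $1/\mathcal I$. Every method that frees the coefficients of at least $k$ leading principal components loses the whole sum. The sum is empty for $k\le s$. For unit strengths and $\sigma=1$, however, about $2s\log p/\log(s\log p)$ factors already make the loss in signal strength unbounded.

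**Keywords:** quantile regression; latent factor model; variable selection; lower bound; sharp threshold

**MSC:** 62H25; 62C20; 62J07

## 1. Introduction

Large economic, financial and genomic data sets often contain many variables that move together. Deciding which of them affect a response is difficult, because an irrelevant variable can imitate a relevant one.

Regularized methods such as the LASSO [1] and SCAD [2] are the usual tools, and the LASSO needs an irrepresentable condition to select correctly [3]. To weaken the correlations, Kneip and Sarda [4] and Fan et al. [5] added estimated factors to the regression. For heavy-tailed responses, quantile regression [6] and its smoothed version [7,8] are natural replacements for least squares. Zhang, Wang and Tian [9] combined these ideas in the method Farvsqr.

Suppose that the covariates follow the factor model

$$x_i=\Lambda f_i+\sigma\epsilon_i. \tag{1}$$

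Then

$$x_i^{\mathrm T}\beta=\sigma\epsilon_i^{\mathrm T}\beta+f_i^{\mathrm T}\alpha,\qquad \alpha=\Lambda^{\mathrm T}\beta. \tag{2}$$

The central step of Farvsqr, from Equation (9) to Equation (10) of [9], removes the constraint in (2) and treats $\alpha$ as a nuisance. The new predictors are weakly correlated, but $k$ linear measurements of $\beta$ have been discarded. We ask how much better one can do by keeping them.

Fan et al. [10] test whether this constraint holds. Recent work discusses the trade-offs of decorrelation [11] and observes that removing dominant directions can affect the information about individual effects [12]. For correlated designs, Wainwright [13] and Guo et al. [14] gave conditions for support recovery without sharp constants. The closest results are the sharp thresholds for designs with independent entries, due to Jin et al. [15], Scarlett and Cevher [16], and Reeves et al. [17]. For $k=0$, standard normal errors and a fixed number of equal coefficients, the boundary in [15] is $n\log(1+s\sigma^2b^2)=2s\log p$.

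The main contribution of this paper is the sharp boundary for model (1) with independent standard normal loadings and idiosyncratic components, as in the factor-model simulations of [9]. For i.i.d. errors with a smooth density, known $s$, and the growth conditions of Section 4, the boundary is

$$\sigma^2t+\sum_{i=s+1}^{k}\log(1+\nu_it)=2s\log p,\qquad t=ns\mathcal Ib^2. \tag{3}$$

The strengths $\nu_i$ and the scale $\sigma\ge0$ are unrestricted. The $s$ strongest factors contribute nothing, because they are used up in fitting the unknown sizes of the coefficients. Freeing the $q$ strongest factors moves the start of the sum to $s+q+1$. Farvsqr with at least $k$ components can use only the first term of (3), whatever its penalty.

Several ideas in the proofs come from information theory. The analogy with a multiple-access channel is from [15], and the lower bound uses a change of measure of the Verdú–Han type [18]. The upper bound uses Gallager's fractional moments [19] and Lapidoth's observation that nearest-neighbor decoding of Gaussian codes depends on the noise only through its variance [20]. The loss of $s$ dimensions resembles the one in noncoherent communication [21].

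Section 2 introduces the model, and Section 3 describes the selectors. Section 4 presents the thresholds, and Section 5 applies them to Farvsqr. The proofs are in Appendix A.

## 2. Smoothed Quantile Regression and the Factor Model

### *2.1. Notations*

Limits are taken as $n,p\to\infty$, and $k,s,\sigma,b$ may vary with them. Throughout,

$$L=s\log p.$$

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_r$ for the vector $r$-norm. The matrix $X_U$ consists of the columns of $X$ indexed by $U$. The orthogonal projection onto a subspace, or onto the column space of a matrix, $V$ is $P_V$. Scalar functions act on vectors entrywise. The letters $c,C$ denote positive constants, and "with high probability" means with probability tending to one, uniformly in the true coefficients.

### *2.2. Smoothed Quantile Regression*

We observe $X\in\mathbb R^{n\times p}$ and

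$$y=\beta_0^*\mathbf 1_n+X\beta^*+e.$$

The errors are i.i.d. and independent of the design, so $\beta^*$ is the slope at every quantile level. Let $\mathcal B(s,b)$ be the set of vectors with exactly $s\ge1$ nonzero entries, each of absolute value at least $b>0$. The target is $S=\operatorname{supp}(\beta^*)$.

Fix $\tau\in(0,1)$, a bandwidth $h>0$, and a symmetric, bounded, Lipschitz density $K$ with a finite first moment. The smoothed loss is $\ell=\rho_\tau*K_h$, where $\rho_\tau$ is the check function and $K_h=h^{-1}K(\cdot/h)$. It is convex, with $|\ell'|\le1$ and $\ell''=K_h$. We define the intercept so that $\mathbb E\ell'(e_1)=0$.

**Assumption 1.** *The errors have a fixed density $\exp(-\phi)$ on $\mathbb R$, where $\phi''$ is bounded and Lipschitz.*

This covers normal laws, finite scale mixtures of normals, and all Student laws, including the Cauchy. Let $\mathcal I=\mathbb E\phi'(e_1)^2$. For $\chi\in\{\ell,\phi\}$, put

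$$m_\chi=\mathbb E\chi''(e_1),\qquad v_\chi=\mathbb E\chi'(e_1)^2/m_\chi^2.$$

Then $v_\phi=1/\mathcal I\le v_\ell$. Equality holds for the smoothed asymmetric Laplace density, which is proportional to $\exp(-\ell)$.

### *2.3. Factor Model*

In matrix form, model (1) is $X=F\Lambda^{\mathrm T}+\sigma\mathcal E$.

**Assumption 2.** *The entries of $\Lambda\in\mathbb R^{p\times k}$ and $\mathcal E\in\mathbb R^{n\times p}$ are independent standard normal variables, independent of $e$. The matrix $F\in\mathbb R^{n\times k}$ is nonrandom and has rank $k$, and $\sigma\ge0$.*

Random factors independent of $(\Lambda,\mathcal E,e)$ are handled by conditioning, so they may be serially dependent. The *strengths* $\nu_1\ge\dots\ge\nu_k>0$ are the eigenvalues of $F^{\mathrm T}F/n$. Probabilities average over the loadings, so $\beta^*$ is fixed before they are drawn.

## 3. Variable Selection with and without the Constraint

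### *3.1. Adjusted Selectors*

A *selector* is a rule that returns a set $\hat S\subset\{1,\dots,p\}$. In the lower bounds it may use $y,F,\Lambda,\mathcal E,\sigma,s,b$ and the error law.

For $0\le q\le k$, let $P_q$ project onto the $q$ leading left singular vectors of $F$. A selector is *$q$-adjusted* if its output does not change when a vector in the range of $P_q$ is added to $y$. Every selector is $0$-adjusted. The case $q=k$ corresponds to removing the whole constraint in (2) when the factors are observed.

In practice the factors are estimated by principal component analysis (PCA). Let $\hat F$ consist of the $\hat k$ leading eigenvectors of $XX^{\mathrm T}$, where $\hat k\ge k$ may depend on $XX^{\mathrm T}$. A selector is *PCA-adjusted* if it is unchanged by $y\mapsto y+\hat Fa$ for every $a$.

Farvsqr with $\hat k\ge k$ is PCA-adjusted, because its unpenalized parameter $\alpha$ absorbs $a$. This remains true for any loss of the residuals, any penalty on $\beta$, and any tuning rule based on residuals.

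### *3.2. Best-Subset Selectors*

Put

$$\mathcal N_q=\operatorname{span}(\mathbf 1_n)+\operatorname{range}(P_q),\qquad V_U=\mathcal N_q+\operatorname{span}(X_U).$$

Let $\hat S_{q,\ell}$ be any set $U$ attaining

$$\mathcal L_{\min}=\min_{|U|=s}\ \min_{g\in V_U}\ \sum_{i=1}^n\ell(y_i-g_i). \tag{4}$$

For $q=0$, this is best-subset smoothed quantile regression on the original covariates. It needs no knowledge of the factors, the loadings or the error law.

When the error law is known, we also use a refinement. Fix $\Gamma>0$. Among the pairs $(U,g)$ in (4) whose loss is at most $\mathcal L_{\min}+\Gamma L$, minimize $\sum_i\phi(y_i-g_i)$. Call the resulting set $\hat S_{q,\phi}$.

## 4. Theoretical Analysis

Let $P^+$ project onto the span of $\mathbf 1_n$ and the columns of $F$, and put

$$\mu=\max_iP^+_{ii}+\frac{s\log(np)}{n}.$$

**Assumption 3.** *We have $\log s=o(\log p)$, $\mu s^3\log p\to0$, and $\|P_F\mathbf 1_n\|^2=o(n)$.*

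These conditions imply $k+L=o(n)$. For bounded $s$ and i.i.d. standard normal factors, they hold in probability when $\{k+\log(np)\}\log p=o(n)$. Define

$$\mathcal C_q(t)=\sigma^2t+\sum_{i=s+q+1}^{k}\log(1+\nu_it),$$

where an empty sum is zero. In the next three theorems, $\varepsilon\in(0,1)$ is fixed.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\mathcal C_q(ns\mathcal Ib^2)\le(1-\varepsilon)\,2s\log p$. Then every sequence of $q$-adjusted selectors satisfies*

$$\inf_{\beta^*\in\mathcal B(s,b)}\mathbb P(\hat S=S)\to0.$$

**Theorem 2.** *Suppose Assumptions 1–3 hold and $q=O(L)$. Let $\chi\in\{\ell,\phi\}$, and take the constant $\Gamma$ sufficiently large if $\chi=\phi$. If $\mathcal C_q(nsb^2/v_\chi)\ge(1+\varepsilon)\,2s\log p$, then*

$$\inf_{\beta^*\in\mathcal B(s,b)}\mathbb P(\hat S_{q,\chi}=S)\to1.$$

Since $v_\phi=1/\mathcal I$, the two theorems match for every error law in Assumption 1. The case $q=0$ gives (3). The next theorem treats estimated factors.

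**Theorem 3.** *Suppose Assumptions 1–3 hold and $n\mathcal I\sigma^2b^2\le(1-\varepsilon)\,2\log p$. Then every sequence of PCA-adjusted selectors satisfies*

$$\inf_{\beta^*\in\mathcal B(s,b)}\mathbb P(\hat S=S)\to0.$$

For $\sigma>0$, Farvsqr therefore needs, to first order, a squared signal of at least

$$b_{\rm adj}^2=\frac{2\log p}{n\mathcal I\sigma^2}.$$

By Theorem 2 with $q=k$, this level is attained by adjusting for the true factors when $k=O(L)$.

## 5. Comparison with Farvsqr

We call selection *possible* if some selector has worst-case success probability tending to one. We call it *impossible* if this probability tends to zero for every selector.

**Corollary 1.** *Suppose Assumptions 1–3 hold and $\max_i|\nu_i-1|\to0$.*

*(i) Let $0<\sigma\le1$ and*

$$\frac{(k-s)_+\log(L/\sigma^2)}{2L}\to\kappa\in[0,\infty].$$

*If $b^2=\vartheta b_{\rm adj}^2$ with fixed $\vartheta>0$, selection is possible for $\vartheta>1-\kappa$ and impossible for $\vartheta<1-\kappa$.*

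*(ii) Let $k/L\to\infty$. If $n\mathcal Ib^2=2\vartheta\log p/(k+\sigma^2)$ with fixed $\vartheta>0$, selection is possible for $\vartheta>1$ and impossible for $\vartheta<1$.*

*(iii) Let $k>s$ be fixed and $0\le\sigma\le p^{-s/(k-s)}$. If $\sqrt n\,b=p^{\vartheta}$ with fixed $\vartheta>0$, selection is possible for $\vartheta>s/(k-s)$ and impossible for $\vartheta<s/(k-s)$.*

When $\kappa\ge1$, part (i) shows that any fixed fraction of the signal required by Farvsqr is enough. For $\sigma=1$ and fixed $s$, this happens with only about $2s\log p/\log\log p$ factors. Table 1 lists other consequences.

**Table 1.** Critical values of $n\mathcal Ib^2$ under the assumptions of Corollary 1.

| Regime | Best selector | Necessary after PCA adjustment |
|---|---|---|
| $k\le s$, $\sigma>0$ | $2\sigma^{-2}\log p$ | $2\sigma^{-2}\log p$ |
| $\sigma=1$, $k\sim2\kappa L/\log L$, $0<\kappa<1$ | $2(1-\kappa)\log p$ | $2\log p$ |
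| $k/L\to\infty$, $\sigma>0$ | $2(k+\sigma^2)^{-1}\log p$ | $2\sigma^{-2}\log p$ |
| $k>s$ fixed, $\sigma=p^{-\gamma}$, $0<\gamma<\frac{s}{k-s}$ | $2\left(1-\gamma\frac{k-s}{s}\right)p^{2\gamma}\log p$ | $2p^{2\gamma}\log p$ |
| $k>s$ fixed, $\sigma=p^{-\gamma}$, $\gamma>\frac{s}{k-s}$ | $p^{2s/(k-s)+o(1)}$ | $2p^{2\gamma}\log p$ |

The factor-model simulations of [9] use $k=s=3$. There $\mathcal C_0=\mathcal C_k$ whatever the strengths, so that design lies in the regime where the constraint has no first-order value.

Program (4) is combinatorial. With enough factors, the ordinary convex program already reaches the optimal order.

**Proposition 1.** *Suppose the assumptions of Corollary 1 hold and $k/(s^2\log p)\to\infty$. There are constants $\Gamma_1,\Gamma_2$ with the following property. If $\lambda=\Gamma_1\sqrt{(k+\sigma^2)\log p/n}$ and $n(k+\sigma^2)b^2\ge\Gamma_2\log p$, then for $\beta^*\in\mathcal B(s,b)$, with high probability every minimizer of*

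$$\frac1n\sum_{i=1}^n\ell(y_i-\beta_0-x_i^{\mathrm T}\beta)+\lambda\|\beta\|_1$$

*has $\operatorname{supp}(\beta)=S$.*

In this regime, with $\sigma>0$, the unadjusted estimator works at a squared signal of order $b_{\rm adj}^2/(1+k/\sigma^2)$.

## 6. Conclusions

Under Assumptions 1–3, the information in the constraint $\alpha=\Lambda^{\mathrm T}\beta$ is exactly the sum in (3). No choice of loss or penalty recovers it after $k$ principal components have been freed. It has no first-order value when there are at most as many factors as relevant covariates. It can dominate when there are more factors, especially if the idiosyncratic variance is small.

The threshold is sharp on the scale of $\mathcal C_q$. This gives the exact constant for $b$ in Corollary 1(i) with $\kappa<1$ and in Corollary 1(ii), and the exact exponent in Corollary 1(iii). We have not treated non-Gaussian loadings, heteroscedastic errors, unknown $s$, or $s$ growing as a power of $p$. Whether (3) can be attained in polynomial time when $s$ grows remains open.

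## Appendix A

### *Appendix A.1. Preliminary Results*

The columns of $X$ are i.i.d. $N(0,\Omega)$, where $\Omega=FF^{\mathrm T}+\sigma^2I_n$.

For every real $t$,

$$1=\mathbb E\exp\{\phi(e_1)-\phi(e_1-t)\}\ge\mathbb E\exp\{t\phi'(e_1)-Ct^2\}.$$

Hence $\phi'(e_1)$ is centered and sub-Gaussian. Integration by parts gives $m_\phi=\mathcal I>0$ and $m_\ell=\mathbb E\ell'(e_1)\phi'(e_1)$. Also $m_\ell>0$, since the density is positive. Thus $\zeta_\chi=\chi'(e)/m_\chi$ has i.i.d. centered sub-Gaussian entries of variance $v_\chi$.

We use the Hanson–Wright inequality [22] in the following form. If $\xi$ has i.i.d. centered sub-Gaussian entries and $H$ is symmetric, then

$$\log\mathbb E\exp\{\theta(\xi^{\mathrm T}H\xi-\mathbb E\xi^{\mathrm T}H\xi)\}\le C\theta^2\|H\|_F^2\qquad\text{for }|\theta|\le c/\|H\|. \tag{A1}$$

We also use that the singular values of a standard normal $N\times r$ matrix, $r\le N$, lie within $\sqrt r+t$ of $\sqrt N$ with probability at least $1-2\exp(-t^2/2)$ [23].

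Write $D_\chi(d)=\sum_i\{\chi(e_i-d_i)-\chi(e_i)\}$.

**Lemma A1.** *Suppose Assumptions 1–3 hold and $q=O(L)$. There is a constant $R_0$ such that, for each fixed $R\ge R_0$, the following hold with high probability, uniformly over $\chi\in\{\ell,\phi\}$, $|U|\le2s$ and $d,d'\in V_U$.*

*(i) $\|P_{V_U}\zeta_\chi\|\le R_0\sqrt L/8$.*

*(ii) If $\|d\|\le R\sqrt L$ and $\|d'\|\le1$, then*

$$d'^{\mathrm T}\chi'(e-d)=m_\chi d'^{\mathrm T}(\zeta_\chi-d)+o(\sqrt{\log p}),$$

$$D_\chi(d)=\frac{m_\chi}{2}\left(\|d\|^2-2\zeta_\chi^{\mathrm T}d\right)+o(\log p).$$

*(iii) If $\|d\|\ge R\sqrt L$, then $D_\ell(d)\ge m_\ell R\sqrt L\,\|d\|/4$.*

**Proof.** Each $d\in V_U$ has the form $f+\mathcal E_U\delta$ with $P^+f=f$. Since $k+L=o(n)$, a union bound shows that, with high probability, for all $U$ and $\delta$,

$$\tfrac12\sqrt n\|\delta\|\le\|(I-P^+)\mathcal E_U\delta\|\le\|\mathcal E_U\delta\|\le2\sqrt n\|\delta\|.$$

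Hence $\|\delta\|\le2\|d\|/\sqrt n$ and $\|f\|\le5\|d\|$. With high probability all entries of $\mathcal E$ are $O(\sqrt{\log(np)})$, so

$$\|d\|_\infty\le C\sqrt\mu\,\|d\|\qquad(d\in V_U). \tag{A2}$$

Condition on the design. There are $\exp(O(L))$ spaces $V_U$, each of dimension $O(L)$. Their unit spheres therefore have $1/4$-nets of total size $\exp(O(L))$. Sub-Gaussianity and a union bound give (i).

For a unit vector $d\in V_U$, (A2) gives $\sum_i d_i^4\le C\mu$. Hoeffding's inequality on the same nets yields

$$\|P_{V_U}\operatorname{diag}\{\chi''(e_i)-m_\chi\}P_{V_U}\|\le C\sqrt{\mu L}.$$

Since $\chi''$ is Lipschitz, the first remainder in (ii) is at most

$$C\sqrt{\mu L}\,\|d\|+C\|d'\|_\infty\|d\|^2=O(\sqrt\mu L).$$

Integrating along the segment from $0$ to $d$ bounds the second remainder by $O(\sqrt\mu L^{3/2})$. Assumption 3 gives the stated orders.

On the sphere $\|d\|=R\sqrt L$, parts (i) and (ii) give $D_\ell(d)\ge m_\ell R^2L/4$. Convexity and $D_\ell(0)=0$ then give (iii). □

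### *Appendix A.2. Proof of Theorem 1*

A $q$-adjusted selector returns the same set after $P_qF\Lambda^{\mathrm T}\beta^*$ is subtracted from $y$. This replaces $F$ by $(I-P_q)F$, which has a smaller column space and nonzero strengths $\nu_{q+1},\dots,\nu_k$. Since selectors may use $\Lambda$ and $\mathcal E$, it suffices to treat $q=0$. Set $\beta_0^*=0$ and rescale so that $\mathcal I=1$.

Choose $\delta\in(0,1)$ with $(1+\delta)^2(1-\varepsilon)\le1-\varepsilon/2$. Draw $S$ uniformly, and draw its coefficients independently and uniformly from $[b,(1+\delta)b]$. Let $\mathbb P$ now include this prior. Put

$$B=(1+\delta)^2sb^2,\qquad A=B\Omega,\qquad H=A(I+A)^{-1}.$$

With $a_1\ge\dots\ge a_n$ the eigenvalues of $A$, let

$$J=\sum_{i\le s}\log(1+a_i),\qquad M=\sum_{i>s}\log(1+a_i).$$

The inequality $\log(1+x+x')\le\log(1+x)+x'$ and the concavity of $\mathcal C_0$ give

$$M\le\mathcal C_0(nB)\le(2-\varepsilon)L.$$

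Hence $\operatorname{tr}H\le s+M\le3L$. On the orthogonal complement of the columns of $F$, the matrix $H$ is a multiple of the identity, and this multiple is at most $3L/(n-k)$. Therefore

$$\operatorname{tr}H\le3L,\qquad\max_iH_{ii}\le C\mu. \tag{A3}$$

Let $\mathbb Q$ give $(\Lambda,\mathcal E,\beta^*)$ the same law as $\mathbb P$. Under $\mathbb Q$, let $y$ be independent of them and equal to a $N(0,A)$ vector plus an independent error vector.

*Step 1: the likelihood ratio.* Write $w=X\beta^*$. Given $\beta^*$, it is $N(0,tA)$ with $t=\|\beta^*\|^2/B\le1$. At $y=w+e$,

$$Z:=\frac{d\mathbb Q}{d\mathbb P}=\mathbb E_{w'}\exp\{-D_\phi(d)\},\qquad d=w'-w,\quad w'\sim N(0,A).$$

Put $\zeta=\phi'(e)$ and $G=\operatorname{diag}\{\phi''(e_i)-1\}$. Taylor's formula gives

$$D_\phi(d)\le-\zeta^{\mathrm T}d+\tfrac12\|d\|^2+\tfrac12d^{\mathrm T}Gd+C\|d\|_3^3.$$

The Gaussian integral $Z_0=\mathbb E_{w'}\exp(\zeta^{\mathrm T}d-\|d\|^2/2)$ satisfies

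$$2\log Z_0=-J-M+\left[\zeta^{\mathrm T}H\zeta-2\zeta^{\mathrm T}(I-H)w-w^{\mathrm T}(I-H)w\right].$$

Given $\beta^*$, the bracket has mean $(1-t)\operatorname{tr}H\ge0$ and variance at most $C\operatorname{tr}H$. It is therefore at least $-o_P(L)$.

After tilting the law of $w'$ by the integrand of $Z_0$, we can write

$$d=H\zeta+d_0,\qquad d_0=H^{1/2}z-(I-H)w,$$

where $z$ is an independent standard normal vector. Jensen's inequality gives

$$\log Z\ge\log Z_0-\mathbb E_z\left\{\tfrac12|d^{\mathrm T}Gd|+C\|d\|_3^3\right\}.$$

Given $\beta^*$, the vector $d_0$ is centered Gaussian, is independent of $e$, and has covariance $H+tH(I-H)\preceq2H$. By sub-Gaussianity and (A3),

$$\mathbb E\|d\|_3^3\le C\sum_iH_{ii}^{3/2}=o(L).$$

The diagonal entries of $G$ are independent, centered and bounded. Thus $\Theta=H^{1/2}GH^{1/2}$ satisfies

$$\mathbb E\|\Theta\|_F^2\le C\sum_iH_{ii}^2=O(\mu L)=o(1).$$

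By the Cauchy–Schwarz inequality, the three parts of $d^{\mathrm T}Gd$ obey

$$\begin{aligned}
\mathbb E|\zeta^{\mathrm T}HGH\zeta|&\le\mathbb E\left(\|\Theta\|_F\,\zeta^{\mathrm T}H\zeta\right)=o(L),\\
\mathbb E|d_0^{\mathrm T}GH\zeta|&\le\sqrt2\,\mathbb E\left(\|\Theta\|_F\|H^{1/2}\zeta\|\right)=o(\sqrt L),\\
\mathbb E(d_0^{\mathrm T}Gd_0)^2&\le C\sum_iH_{ii}^2=o(1).
\end{aligned}$$

Markov's inequality now shows that, under $\mathbb P$,

$$\log\frac{d\mathbb P}{d\mathbb Q}\le\frac{J+M}{2}+o_P(L). \tag{A4}$$

*Step 2: a correct support also determines the coefficients.* We may assume $|\hat S|=s$. Let $\tilde\beta$ minimize the smoothed quantile loss over vectors supported on $\hat S$, with zero intercept. Let $\varsigma_1\ge\dots\ge\varsigma_s$ be the singular values of $X_S$, and define

$$\mathcal A=\left\{\hat S=S,\ \ \|X(\tilde\beta-\beta^*)\|\le R_0\sqrt L,\ \ B\varsigma_i^2\ge a_iL^{-4}\text{ for all }i\le s\right\}.$$

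On $\{\hat S=S\}$, the second condition follows from Lemma A1(iii).

For the third, work in an eigenbasis of $\Omega$. The first $s$ rows of $\sqrt BX_S$ have the law of $\operatorname{diag}(\sqrt{a_i})\,\Xi$, where $\Xi$ is a standard normal $s\times s$ matrix. The distance from a column of $\Xi$ to the span of the others has the law of $|N(0,1)|$. With probability at least $1-s/L$, all these distances exceed $1/L$. On that event $\|\Xi^{-1}\|_F\le\sqrt sL\le L^2$, which gives the third condition. Consequently,

$$\mathbb P(\hat S=S)\le\mathbb P(\mathcal A)+o(1).$$

*Step 3: counting.* Under $\mathbb Q$, the vector $\beta^*$ is independent of $(X,\hat S,\tilde\beta)$. Given these and $S=\hat S$, the coefficient vectors allowed by $\mathcal A$ and the prior lie in a box aligned with the right singular vectors of $X_S$. Its sides have lengths at most $\min(2R_0\sqrt L/\varsigma_i,\ \delta b\sqrt s)$. Their prior probability is therefore at most

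$$\prod_{i\le s}\frac{C\sqrt{sL}}{\sqrt{1+B\varsigma_i^2}}\le(CL^3)^s\exp(-J/2).$$

Since $\log s=o(\log p)$, we have $s\log L=o(L)$ and $\log\binom ps=(1-o(1))L$. Thus

$$\mathbb Q(\mathcal A)\le\exp\{-L-J/2+o(L)\}.$$

Combining this with (A4), the term $J$ cancels:

$$\mathbb P(\mathcal A)\le o(1)+\exp\{M/2-L+\varepsilon L/4\}\le o(1)+\exp(-\varepsilon L/4).$$

The success probability averaged over the prior tends to zero, and so does its infimum. □

### *Appendix A.3. Proof of Theorem 2*

We first prove a statement about quadratic criteria. Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $\Omega$ compressed to $\mathcal N_q^\perp$. For $T\subset S$, let $\Pi_T$ project onto $V_{S\setminus T}^\perp$.

**Lemma A2.** *Suppose Assumption 2 holds, $\log s=o(\log p)$ and $\beta^*\in\mathcal B(s,b)$. Suppose also that, for a fixed $\varepsilon>0$,*

$$\sum_{i>s}\log(1+sb^2\omega_i)\ge2(1+\varepsilon)L.$$

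*Let $\zeta$ be independent of $X$, with i.i.d. entries from a fixed centered sub-Gaussian law of variance one. Let $0\le\Delta=o(\log p)$. Then, with high probability,*

$$\|d\|^2-2\zeta^{\mathrm T}d>\Delta \tag{A5}$$

*for all $d=\Pi_T(X_{T'}u-X_T\beta^*_T)$ with $T\subset S$, $T'\subset S^c$, $|T|=|T'|\ge1$ and $u\in\mathbb R^{|T|}$.*

**Proof.** Write $l=|T|$ and fix a small $\eta\in(0,1/2)$.

*Step 1: shrinking the noise.* There are at most $p^{2l}$ pairs $(T,T')$ of size $l$. By (A1), with high probability the projection of $\zeta$ onto the span of $\Pi_TX_{T\cup T'}$ has squared norm at most $Cl\log p$ for every pair. Any $d$ violating (A5) then has $\|d\|^2+|\zeta^{\mathrm T}d|\le Cl\log p$. With $\xi=\sqrt{1-\eta}\,\zeta$, it satisfies

$$\|d\|^2-2\xi^{\mathrm T}d\le C_1\eta\,l\log p \tag{A6}$$

for large $p$, where $C_1$ does not depend on $\eta$. We will exclude (A6).

*Step 2: integrating over the coefficients.* Fix $T$ and condition on $X_{S\setminus T}$. Let $A=\|\beta_T^*\|^2\Pi_T\Omega\Pi_T$ have eigenvalues $a_1\ge\dots\ge a_n$, and put

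$$J=\sum_{i\le l}\log(1+a_i),\qquad M=\sum_{i>l}\log(1+a_i),\qquad H_t=tA(I+tA)^{-1}.$$

Interlacing gives $a_i\ge lb^2\omega_{i+s-l}$. By concavity,

$$M\ge\frac ls\sum_{i>s}\log(1+sb^2\omega_i)\ge2(1+\varepsilon)\,l\log p. \tag{A7}$$

The vector $w=\Pi_TX_T\beta^*_T$ and the columns of $Y=\|\beta^*_T\|\Pi_TX_{T'}$ are independent $N(0,A)$ vectors. By (A7), $A$ has rank greater than $l$, so $Y$ has full column rank almost surely. Let $r=w+\xi$. The minimum of the left side of (A6) for the pair $(T,T')$ is

$$Q_{T'}=\min_u\|r-Yu\|^2-\|\xi\|^2.$$

Define

$$W_{T'}=(2\pi)^{-l/2}\int_{\mathbb R^l}\exp\left\{\frac{\|\xi\|^2-\|r-Yu\|^2}{2}\right\}du=\frac{\exp(-Q_{T'}/2)}{\sqrt{\det(Y^{\mathrm T}Y)}}. \tag{A8}$$

Its expectation over $Y$ is

$$W=(2\pi)^{-l/2}\int\exp\{-\Psi(\|u\|^2)/2\}\,du,$$

where

$$\Psi(t)=\log\det(I+tA)+r^{\mathrm T}(I+tA)^{-1}r-\|\xi\|^2.$$

*Step 3: a fractional moment of $W$.* Take $\theta\in(0,\eta/2]$ small, depending on $\eta$, and set $t_j=\exp(j\theta)$ for $j\in\mathbb Z$. The quadratic form in $\Psi$ decreases in $t$. The derivative of the log-determinant with respect to $\log t$ is $\operatorname{tr}H_t$, which increases. So $\Psi(t)\ge\Psi(t_j)-\theta\operatorname{tr}H_{t_j}$ on $[t_{j-1},t_j]$. The unit ball of $\mathbb R^l$ has volume at most $(2\pi)^{l/2}$, and hence

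$$W^\theta\le\sum_jt_j^{\theta l/2}\exp\left[-\frac\theta2\{\Psi(t_j)-\theta\operatorname{tr}H_{t_j}\}\right]. \tag{A9}$$

Put $x=t+\theta$. Integrating over $w$ gives

$$\mathbb E_w\exp\{-\theta\Psi(t)/2\}=\exp\left(\frac\theta2\xi^{\mathrm T}H_x\xi\right)\prod_i\frac{(1+ta_i)^{(1-\theta)/2}}{(1+xa_i)^{1/2}}.$$

By (A1), the first factor has expectation at most $\exp\{\tfrac\theta2(1-\eta+C\theta)\operatorname{tr}H_x\}$. Choose $\theta$ so that $(C+1)\theta\le\eta/2$. Using $\operatorname{tr}H_t\le\operatorname{tr}H_x$ and $\log\frac{1+xa}{1+ta}\ge\frac{\theta a}{1+xa}$, we obtain

$$\mathbb E\exp\left[-\frac\theta2\{\Psi(t)-\theta\operatorname{tr}H_t\}\right]\le\exp\left\{-\frac\theta2\sum_i\psi_x(a_i)\right\},$$

where

$$\psi_x(a)=\log(1+xa)+\left(1-\frac\eta2\right)\left(\frac{1+a}{1+xa}-1\right).$$

We need two bounds on this function:

$$\psi_x(a)\ge\frac\eta2\log(1+xa)+\left(1-\frac\eta2\right)\log(1+a), \tag{A10}$$

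$$\psi_x(a)\ge\log\{1+\max(1,x)a\}-1. \tag{A11}$$

The first follows from $z-1\ge\log z$. The second is immediate for $x\ge1$. For $x<1$, it follows from the same inequality with $z=(1-\eta/2)(1+a)/(1+xa)$.

Apply (A11) for $i\le l$ and (A10) for $i>l$. We claim that, for large $p$,

$$\sum_i\psi_x(a_i)\ge J+\left(1-\frac\eta2\right)M-2l+\left(l+\frac\eta2\right)\log\max(1,x). \tag{A12}$$

This is immediate for $x\le1$. For $x>1$ there are two cases.

- If $a_{l+1}\ge1$, then $1+xa_i\ge x(1+a_i)/2$ for $i\le l$, and $\log(1+xa_{l+1})\ge\log x$. This gives (A12).
- If $a_{l+1}<1$, concavity gives $\sum_{i>l}\log(1+xa_i)\ge\log(1+x)\sum_{i>l}a_i\ge M\log x$. By (A7), $\eta M/2\ge l+1$ for large $p$, which again gives (A12).

Insert (A12) into the expectation of (A9), and use $x\ge t$. The remaining sum over $j$ is at most

$$\sum_{j\le0}\exp(j\theta^2/2)+\sum_{j>0}\exp(-j\theta^2\eta/4)<\infty.$$

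Thus

$$\mathbb EW^\theta\le C_\eta\exp\left[-\frac\theta2\left\{J+\left(1-\frac\eta2\right)M-2l\right\}\right].$$

By Markov's inequality and (A7), $W\le\exp[-\{J+(1-\eta)M\}/2]$ except with probability $p^{-cl}$, where $c>0$ depends on $\eta$. A second application, conditional on $(w,\xi)$, gives $\sum_{T'}W_{T'}\le p^{(1+\eta)l}W$ except with probability $p^{-\eta l}$.

*Step 4: the determinant.* Write $Y=(I+A)^{1/2}Y_0$. The columns of $Y_0$ are $N(0,H_1)$, where $\|H_1\|\le1$ and $\operatorname{tr}H_1\le l+M\le2M$. By Gaussian concentration, all of the at most $p$ possible columns have squared norm at most $8M$, except with probability $p\exp(-M)\le p^{-l}$.

The map $(I+A)^{1/2}$ multiplies squared $l$-dimensional volumes by at most $\exp(J)$. Hadamard's inequality therefore gives, for every $T'$,

$$\log\det(Y^{\mathrm T}Y)\le J+l\log(8M)\le J+\eta M.$$

The last inequality uses (A7) and $\log l=o(\log p)$.

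Substitute these bounds into (A8). The term $J$ cancels, leaving

$$Q_{T'}\ge(1-2\eta)M-2(1+\eta)\,l\log p.$$

By (A7), this exceeds $C_1\eta\,l\log p$ when $\eta$ is small enough. So (A6) is impossible. Summed over $T$, the exceptional probabilities are at most $3\sum_{l\ge1}s^lp^{-c'l}$ for some $c'>0$, and this tends to zero. □

**Proof of Theorem 2.** Decreasing $b$ enlarges $\mathcal B(s,b)$. We may therefore assume that $t=nsb^2/v_\chi$ satisfies $\mathcal C_q(t)=2(1+\varepsilon)L$. Then $\sigma^2t=o(n)$.

Since $\|P_F\mathbf 1_n\|^2=o(n)$, projection onto $\mathcal N_q^\perp$ preserves squared norms in the range of $P_F-P_q$ up to a factor $1-o(1)$. Hence $\omega_i\ge(1-o(1))n\nu_{q+i}$ for $i\le k-q$. At least $n-k-1$ further eigenvalues equal $\sigma^2$. It follows that

$$\sum_{i>s}\log(1+sb^2\omega_i/v_\chi)\ge(1-o(1))\,\mathcal C_q(t).$$

So Lemma A2 applies, with $\varepsilon/2$ in place of $\varepsilon$, after dividing $\beta^*$ and $\zeta_\chi$ by $\sqrt{v_\chi}$.

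Work on the events of Lemma A1. Write a candidate fit in (4) as $g=\beta_0^*\mathbf 1_n+X\beta^*+d$, so that $d\in V_{S\cup U}$. Lemma A1 with $R=R_0$ gives a constant $C_2$ such that $D_\ell(d)\ge-C_2L$ for all candidates, and $D_\ell(d)\le C_2L$ when $\|d\|\le R_0\sqrt L$.

Take $\Gamma\ge2C_2$. Every $d\in V_S$ of norm at most $R_0\sqrt L$ is then admissible for the refinement. Conversely, each admissible candidate has $D_\ell(d)\le\Gamma L$. By Lemma A1(iii), it has $\|d\|\le R\sqrt L$ for a suitable constant $R$. This also covers the minimizers for $\chi=\ell$.

Suppose that a set $U\ne S$ is selected, with corresponding vector $d$. Put $T=S\setminus U$ and $d^\circ=(I-\Pi_T)\zeta_\chi$. By Lemma A1(i), $d^\circ\in V_S$ is admissible, so $D_\chi(d)\le D_\chi(d^\circ)$. Lemma A1(ii) gives

$$\|d\|^2-2\zeta_\chi^{\mathrm T}d\le-\|d^\circ\|^2+o(\log p).$$

The component $(I-\Pi_T)d$ contributes at least $-\|d^\circ\|^2$ to the left side. Therefore

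$$\|\Pi_Td\|^2-2\zeta_\chi^{\mathrm T}\Pi_Td\le o(\log p).$$

But $\Pi_Td=\Pi_T(X_{U\setminus S}u-X_T\beta^*_T)$ for some $u$, which contradicts Lemma A2. □

### *Appendix A.4. Proof of Theorem 3*

Let $\hat{\mathcal E}=(I-P_{\hat F})X$. Since $\hat k\ge k$, the Eckart–Young–Mirsky theorem gives, with high probability,

$$\|\hat{\mathcal E}\|_F^2\le\sigma^2\|\mathcal E\|_F^2\le(1+o(1))np\sigma^2,\qquad\|\hat{\mathcal E}\|^2\le\sigma^2\|\mathcal E\|^2\le C(n+p)\sigma^2.$$

Set $\beta_0^*=0$. Let $S=\{1,\dots,s-1\}\cup\{j\}$, with $j$ uniform on $\{s,\dots,p\}$, and give every active variable the coefficient $b$. By invariance, we may replace the contribution $bX_j$ to $y$ by $d=b\hat{\mathcal E}_j$.

Multiplying $X$ on the right by a fixed orthogonal matrix changes neither its law nor $XX^{\mathrm T}$. Hence $d$ has the law of $b\hat{\mathcal E}u$, where $u$ is independent and uniform on the unit sphere of $\mathbb R^p$. Conditionally on $X$,

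$$\mathbb E\|\hat{\mathcal E}u\|^2=\frac{\|\hat{\mathcal E}\|_F^2}{p},\qquad\operatorname{Var}\|\hat{\mathcal E}u\|^2\le\frac{2\|\hat{\mathcal E}\|^2\|\hat{\mathcal E}\|_F^2}{p^2},\qquad\mathbb E\|\hat{\mathcal E}u\|_3^3\le\frac{C\|\hat{\mathcal E}\|\,\|\hat{\mathcal E}\|_F^2}{p^{3/2}}.$$

Since $\log p=o(n)$, the hypothesis on $b$ gives

$$\mathcal I\|d\|^2\le2(1-\varepsilon)\log p+o_P(\log p),\qquad\|d\|_3^3=o_P(\log p).$$

Let $\mathbb Q$ be the law in which $d$ is omitted from $y$. Under $\mathbb Q$ the observations are independent of $j$, so $\mathbb Q(\hat S=S)\le1/(p-s+1)$. Under the original law, Taylor's formula and Chebyshev's inequality give

$$\log\frac{d\mathbb P}{d\mathbb Q}=D_\phi(-d)\le\frac{\mathcal I}{2}\|d\|^2+O_P(\|d\|+\|d\|_4^2)+C\|d\|_3^3\le(1-\varepsilon)\log p+o_P(\log p),$$

where we used $\|d\|_4\le\|d\|_3$. Thus $\mathbb P(\hat S=S)\le o(1)+p^{1-\varepsilon/2}/(p-s+1)\to0$. □

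### *Appendix A.5. Proof of Corollary 1*

Put $t=ns\mathcal Ib^2$. Uniformly in $t$,

$$\mathcal C_0(t)=\sigma^2t+(1+o(1))(k-s)_+\log(1+t).$$

In (i), $t=2\vartheta L/\sigma^2\to\infty$, so $\mathcal C_0(t)/(2L)\to\vartheta+\kappa$. In (ii), $t\to0$ and $s/k\to0$, so this ratio tends to $\vartheta$. In (iii), the logarithmic term divided by $2L$ tends to $\vartheta(k-s)/s$, and $\sigma^2t\to0$ if $\vartheta<s/(k-s)$. Apply Theorems 1 and 2 with $q=0$ and $\chi=\phi$. □

### *Appendix A.6. Proof of Proposition 1*

We use the primal–dual witness argument [24]. Put $z_0=\mathbf 1_n/\sqrt n$ and $z_j=X_j/\sqrt{n(k+\sigma^2)}$. We have $\operatorname{tr}\Omega=(1+o(1))n(k+\sigma^2)$ and, for large $n$, $\operatorname{tr}\Omega/\|\Omega\|\ge k/2$. By (A1) and sub-Gaussian tail bounds, with high probability,

$$\max_j\left|\|z_j\|^2-1\right|=o(1),\qquad\max_{j\ne j'}|z_j^{\mathrm T}z_{j'}|\le C\sqrt{\frac{\log p}{k}}=o(1/s),$$

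and $\max_j|z_j^{\mathrm T}\ell'(e)|\le C_3\sqrt{\log p}$.

After multiplying the objective by $n$, the penalty level for the normalized columns is $\Gamma_1\sqrt{\log p}$. Take $\Gamma_1=2C_3$.

Consider any minimizer restricted to $S$, and write its error in fitted values as $d=\sum_{j\in S\cup\{0\}}\delta_jz_j$. Then $\|\delta\|\le2\|d\|$. Comparison with the true coefficients gives $D_\ell(d)\le2\Gamma_1\sqrt L\|d\|$. Lemma A1(iii) yields $\|d\|=O(\sqrt L)$, and so $\|\delta\|_1=O(s\sqrt{\log p})$.

Set $\delta_j=0$ for the remaining indices. By Lemma A1(ii), uniformly in $j$,

$$z_j^{\mathrm T}\ell'(e-d)=z_j^{\mathrm T}\ell'(e)-m_\ell\|z_j\|^2\delta_j+o(\sqrt{\log p}).$$

For an inactive $j$, the absolute value is strictly below $\Gamma_1\sqrt{\log p}$. The restricted minimizer is therefore a global minimizer, and every global minimizer vanishes outside $S$.

For $j\in S$, the optimality condition and the same display give $|\delta_j|\le C\sqrt{\log p}$. The normalized true coefficients have absolute value at least $\sqrt{\Gamma_2\log p}$. Hence none is estimated as zero when $\Gamma_2$ is large enough. □

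## References

1. Tibshirani, R. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. Ser. B* **1996**, *58*, 267–288.
2. Fan, J.; Li, R. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Stat. Assoc.* **2001**, *96*, 1348–1360.
3. Zhao, P.; Yu, B. On model selection consistency of Lasso. *J. Mach. Learn. Res.* **2006**, *7*, 2541–2563.
4. Kneip, A.; Sarda, P. Factor models and variable selection in high-dimensional regression analysis. *Ann. Stat.* **2011**, *39*, 2410–2447.
5. Fan, J.; Ke, Y.; Wang, K. Factor-adjusted regularized model selection. *J. Econom.* **2020**, *216*, 71–85.
6. Koenker, R.; Bassett, G. Regression quantiles. *Econometrica* **1978**, *46*, 33–50.
7. He, X.; Pan, X.; Tan, K.M.; Zhou, W.X. Smoothed quantile regression with large-scale inference. *J. Econom.* **2023**, *232*, 367–388.
8. Tan, K.M.; Wang, L.; Zhou, W.X. High-dimensional quantile regression: Convolution smoothing and concave regularization. *J. R. Stat. Soc. Ser. B* **2022**, *84*, 205–233.
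9. Zhang, Y.; Wang, Q.; Tian, M. Smoothed quantile regression with factor-augmented regularized variable selection for high correlated data. *Mathematics* **2022**, *10*, 2935.
10. Fan, J.; Lou, Z.; Yu, M. Are latent factor regression and sparse regression adequate? *arXiv* **2022**, arXiv:2203.01219.
11. Nouraie, M.; Muller, S. Decorrelation before variable selection: Left and right transforms and their trade-off. *arXiv* **2026**, arXiv:2611.20420.
12. Low-rank precision-based adjustment for variable selection in Cox regression. *arXiv*, arXiv:2612.45926.
13. Wainwright, M.J. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inf. Theory* **2009**, *55*, 5728–5741.
14. Guo, Y.; Zhu, Z.; Fan, J. Best subset selection is robust against design dependence. *arXiv* **2020**, arXiv:2007.01478.
15. Jin, Y.; Kim, Y.H.; Rao, B.D. Limits on support recovery of sparse signals via multiple-access communication techniques. *IEEE Trans. Inf. Theory* **2011**, *57*, 7877–7892.
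16. Scarlett, J.; Cevher, V. Limits on support recovery with probabilistic models: An information-theoretic framework. *IEEE Trans. Inf. Theory* **2017**, *63*, 593–620.
17. Reeves, G.; Xu, J.; Zadik, I. The all-or-nothing phenomenon in sparse linear regression. In *Proceedings of the Conference on Learning Theory*, 2019.
18. Verdú, S.; Han, T.S. A general formula for channel capacity. *IEEE Trans. Inf. Theory* **1994**, *40*, 1147–1157.
19. Gallager, R.G. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory* **1965**, *11*, 3–18.
20. Lapidoth, A. Nearest neighbor decoding for additive non-Gaussian noise channels. *IEEE Trans. Inf. Theory* **1996**, *42*, 1520–1529.
21. Zheng, L.; Tse, D.N.C. Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel. *IEEE Trans. Inf. Theory* **2002**, *48*, 359–383.
22. Rudelson, M.; Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **2013**, *18*, no. 82.
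23. Davidson, K.R.; Szarek, S.J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*; North-Holland: Amsterdam, The Netherlands, 2001; Volume 1, pp. 317–366.
24. Wainwright, M.J. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory* **2009**, *55*, 2183–2202.
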